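# The Price of Small Memory in Periodic Service with Non-Negative Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent travels among the nodes of a graph, and each visit is paid according to the time since that node was last served. Klaška, Kučera, Musil and Řehák proposed to control such an agent by *randomized finite-memory (RFM)* schedules. We study the worst-case factor by which the best RFM schedule with $m$ memory states falls short of the optimal mean payoff. We assume that no node is compulsory and that the payoffs are non-negative and constant after $k$ time units.

We show that the factor is $2^{k\pm O(\log k)}$ for $m=1$ but polynomial in $k$ for $m=2$, whatever the number of nodes. Sharper bounds hold if only one node pays and it pays nothing after time $k$. The factor is then $k^{\log_2\mathrm e\pm o(1)}$ when $m\to\infty$ and $m=o(\log k)$, and it is $\Theta(1+k/m)$ once $m$ exceeds a suitable constant multiple of $\log k$.

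## 1 Introduction

The *infinite horizon recurrent routing problem (IHRRP)* of [Klaška et al., 2023] asks for a route that maximizes the long-run average payoff of a service agent. That paper shows that optimal periodic schedules exist and that approximating their value is PSPACE-hard. Its algorithm optimizes an RFM schedule by gradient ascent and then extracts a cycle from a long sampled route.

**Motivation.** The output of this method is limited by the class of schedules it searches. The main experiments use one memory state, and up to seven states brought little improvement on the tested grids. No bound is given on what a small memory can cost. This cost is the *loss*, the ratio between the optimum and the value of the best RFM schedule with $m$ memory states. No improvement of the optimizer can reduce it.

**Our contribution.** All our results assume that no node is compulsory and that every payoff function is non-negative and constant after $k$ time units. Logarithms are binary, and $\gamma=\log\mathrm e\approx1.443$.

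- **(1)** The worst-case loss of memoryless schedules is $2^{k\pm O(\log k)}$ (Theorem 1). On our example, sampling cycles from a memoryless schedule needs exponentially many moves to find any positive payoff.
- **(2)** With two memory states, the loss is polynomial in $k$, independently of the number of nodes (Theorem 2).

Thus one bit of memory removes the entire exponential loss. For the next two results, we also assume that nothing is paid after time $k$ and that only one node pays.

- **(3)** The worst-case loss is at least $k^{\gamma-o(1)}$ for $m=o(\log k)$. It is at most $(k+1)^{\gamma+\varepsilon_m}$ for $m\ge2$, where $\varepsilon_m\to0$ as $m\to\infty$ (Theorem 3).
- **(4)** For $m\ge132\log(k+1)$, the worst-case loss is $\Theta(1+k/m)$ (Theorem 4).

With $r$ paying nodes, the upper bounds in (3) and (4) are multiplied by at most $\min\{r,k\}$. All our upper bounds assert that good schedules exist. We do not claim that gradient ascent finds them.

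**Example.** Consider a path $v_0,\dots,v_q$ with unit traversal times and a unit self-loop at $v_q$. Only $v_0$ pays, and only when it is revisited after exactly $2q+1$ time units. The agent must walk to the far end, take the loop, and walk back. At each of $v_1,\dots,v_q$ it makes two different decisions, so a memoryless agent succeeds with probability at most $4^{-q}$. One bit storing the direction gives an optimal schedule.

One might expect that a route crossing many nodes three times defeats two memory states in the same way. Result (2) holds because such a route can always be replaced by a simpler one of exactly the same duration.

### 1.1 Related Work

The hardness result of [Klaška et al., 2023] rests on the cyclic routing problem of [Ho and Ouaknine, 2015]. Payoffs that grow concavely with the time since the last visit were studied, without travel times, by [Kleinberg and Immorlica, 2018]. See [Kleinberg and Mishra, 2026] for recent hardness results. Exchanging memory for randomness is studied in [Chatterjee et al., 2012] for multi-dimensional objectives, and experimentally in [Klaška et al., 2024] for local frequency objectives.

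The closest probabilistic result is due to [Norris et al., 2014]. In a Markov chain with $n$ states, a given state is first hit at step $j$ with probability at most $n/j$. We use this for the lower bound in (4). A construction of Kozma and Zeitouni reported there shows tightness by running around a long cycle, and we borrow this device. In their problem the chain can be designed freely, whereas ours must follow a given graph.

The closest structural result is due to [Amarilli et al., 2024], who bound the cutwidth of an edge-minimum walk of prescribed length modulo $q$ by $O(\log q)$. They also observe that such a walk may cross an earlier path backwards arbitrarily often. We need exact lengths and a bound on a different quantity, the number of branching nodes visited more than twice. Our exchange argument adapts the equal-subset-sums argument of [Eisenbrand and Shmonin, 2006] so that it preserves connectivity. We combine it with the pairing method of [Schrijver, 1983] for counting orientations.

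## 2 Mathematical Model

### 2.1 Service Specification

A *service specification* consists of a finite set $S$ of nodes, traversal times $\mathit{time}\colon S\times S\to\mathbb N_+$, payoff functions $P_v\colon\mathbb N_+\to\mathbb R$, and a set $D\subseteq S\times S$ of moves that may be prolonged by an integer wait. The agent receives $P_v(t)$ on returning to $v$ after $t$ time units. The triangle inequality is not assumed.

A specification is *non-negative with horizon $k$* if it has no compulsory nodes, all payoffs are non-negative, and $P_v(t)=d_v$ for all $t>k$, with constants $d_v$. It is *windowed* if, in addition, all $d_v$ are zero. A node is *paying* if $P_v$ is not identically zero.

A *trip of $s$* is a closed walk, possibly with waits, that visits $s$ only at its two ends.

### 2.2 Schedules and Loss

A *schedule* is an infinite walk with waits. Its *mean payoff* is the lower limit of the payoff collected per time unit, and $\mathrm{Val}$ is the supremum over all schedules.

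An *RFM schedule with $m$ memory states* is an irreducible Markov chain on a subset of $S\times\{1,\dots,m\}$, with a fixed wait on each transition. Positive waits are allowed only on moves in $D$. We call the states $(v,i)$ *copies* of $v$. Almost all runs have the same mean payoff, which is the *value* of the schedule. Let $\mathrm{Val}_m$ be the supremum of these values.

We define $L_m(k)$ as the supremum of $\mathrm{Val}/\mathrm{Val}_m$ over non-negative specifications with horizon $k$ and $\mathrm{Val}>0$. We define $L^r_m(k)$ in the same way over windowed specifications with at most $r$ paying nodes. Clearly $L^r_m(k)\le L_m(k)$.

## 3 Memoryless Schedules

All proofs are given in Appendix A.

**Theorem 1.** *For $k\ge3$,*
$$\frac{2^k}{4k}\le L^1_1(k)\le L_1(k)\le 2^k k^{O(1)}.$$
*On the instance giving the lower bound, a deterministic schedule with two memory states is optimal. On the same instance, a route of $N$ moves sampled from any memoryless schedule contains a cycle of positive mean payoff with probability at most $4kN^2\,2^{-k}$.*

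The last statement applies to the sampling algorithm of [Klaška et al., 2023], whichever memoryless schedule it is given. The instance has $D=\emptyset$, so the representation of waits plays no role.

**Remark 1.** The loss stays superpolynomial for symmetric times satisfying the triangle inequality. In the Example, let the listed moves take $2q+2$ time units, let all other moves take $2q+3$, and pay at time $k=(2q+1)(2q+2)$. A trip of this duration has at most $2q+1$ moves, so by divisibility it uses only listed moves. The loss is therefore at least $4^q/k=2^{\sqrt k-O(\log k)}$.

## 4 RFM Schedules with Memory

**Theorem 2.** *We have $L_2(k)\le k(k+1)^{260}+62k^3$. Moreover, $L_m(k)=O(k^3)$ for every $m$ above an absolute constant.*

We have not optimized the exponent $260$. The next two theorems give sharp exponents for windowed specifications with few paying nodes.

**Theorem 3.** *If $m=m(k)=o(\log k)$, then $L^1_m(k)\ge k^{\gamma-o(1)}$. Conversely, for all $m\ge2$ and $k,r\ge1$,*
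$$L^r_m(k)\le\min\{r,k\}\,(k+1)^{\gamma+\varepsilon_m},$$
*where $\varepsilon_m$ depends only on $m$ and is $O(\log\log m/\log m)$ as $m\to\infty$.*

**Theorem 4.** *For $k\ge2$ and $m\ge1$, we have $L^1_m(k)\ge k/(12m)$. If $m\ge132\log(k+1)$, then*
$$L^r_m(k)\le\min\{r,k\}\cdot\max\{1,32k/m\}.$$

Let us discuss the consequences for windowed specifications with $k^{o(1)}$ paying nodes. Once $m$ is large, further memory barely changes the exponent of the worst-case loss until $m$ is of order $\log k$. There the exponent drops from $\gamma$ to $1$.

The constant $\gamma$ has a simple origin. A deadline of about $2^q$ can force the agent to take each of $q$ loops exactly once. An agent who cannot record its progress does so with probability about $\mathrm e^{-q}$. Theorem 3 shows that no other graph is substantially worse.

Randomization is essential for these guarantees. On the instance used for Theorem 4, every deterministic schedule with fewer than $\lfloor k/2\rfloor$ memory states has value zero.

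The upper bounds rest on the following statement.

**Proposition 1.** *Suppose that $s$ has a trip of duration $t$, and put $\ell=\log(t+1)$. In each case below, there is an RFM schedule with a single copy of $s$ whose return time to $s$ has mean $t$ and equals $t$ with at least the stated probability.*

| | Memory states | Probability |
|---|---|---|
| (a) | $2$ | $(t+1)^{-260}$ |
| (b) | $1$ | $2^{-t}(t+1)^{-260}$ |
| (c) | $8^b$, for an integer $b\ge2$ | $(t+1)^{-\gamma-O((\log b)/b)}$ |
| (d) | $m\ge132\ell$ | $\min\{1,m/(32t)\}$ |

To prove it, we choose a trip of duration $t$ in which only $O(\log t)$ branching nodes are visited more than twice. The agent randomizes at these nodes and uses its memory to travel deterministically between them.

## 5 Conclusion

For non-negative payoffs with horizon $k$ and no compulsory nodes, memoryless schedules can lose a factor exponential in $k$, while two memory states lose only a polynomial factor. This gives a worst-case reason to run RFM synthesis with at least two states.

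Two questions remain open. We have not determined the exact exponent for $m=2$. We also do not know whether the factor $\min\{r,k\}$ in Theorems 3 and 4 is needed.

## A Proofs

Graphs may have loops and parallel arcs. Connectivity, trees and forests refer to the underlying undirected graph. The *cycle rank* is the number of arcs outside a maximal forest, and the *degree* of a vertex counts arc ends. The *boundary* of a vector $y$ on the arcs assigns to each vertex its outgoing minus its incoming $y$-weight. A *circulation* is a vector with zero boundary.

We use the following standard fact [Norris, 1998]. Let $x$ be a positive circulation on a connected graph, and let $\nu_v$ be its outflow at $v$. The chain that leaves $v$ along $e$ with probability $x_e/\nu_v$ traverses $e$ on average $x_e/\nu_s$ times between consecutive visits to $s$. We call it the *empirical chain* of $x$.

### A.1 Lower Bounds

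In all three instances, $D=\emptyset$ and unlisted moves take $k+1$ time units. The only non-zero payoff is $P_s(t)=t$, for one node $s$ and one $t\le k$. A trip of duration $t$ exists, so $\mathrm{Val}=1$.

Suppose that all trips of $s$ last at least $\theta$, and that from every copy of $s$ the next trip is paid with probability at most $p$. Then
$$\text{the value of the RFM schedule is at most } tp/\theta. \tag{1}$$

**Lower bound in Theorem 1.** Take the Example with $s=v_0$, $q=\lfloor(k-1)/2\rfloor$ and $t=2q+1$. A trip of odd duration $t$ must use the self-loop, so it is the trip described there. At each of $v_1,\dots,v_q$ it takes two different moves, whose probabilities have product at most $1/4$. Hence $p\le4^{-q}\le4\cdot2^{-k}$, and (1) with $\theta=1$ gives the bound.

A cycle of positive mean payoff contains this trip, possibly wrapping around the cycle's ends. A route containing such a cycle therefore contains the trip in one piece or in two disjoint pieces. There are at most $kN^2$ choices of the split and the positions. By the Markov property, each occurs with probability at most $4^{-q}$. ∎

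**Lower bound in Theorem 3.** Let $q$ be the largest integer with $2(q^2+1)2^q\le k$, so that $q=\log k-O(\log\log k)$. Put $A=q2^q$ and $Z=qA+2^q-1$. The nodes are $s,h,u_0,\dots,u_{q-1}$, with
$$\mathit{time}(s,h)=Z,\quad \mathit{time}(h,u_i)=A,\quad \mathit{time}(u_i,h)=2^i,\quad \mathit{time}(h,s)=1.$$
Let $t=2Z+1\le k$. Every trip of $s$ lasts at least $t/2$.

A paid trip takes each loop $h,u_i,h$ some number $x_i$ of times, where $\sum_ix_i(A+2^i)=Z$. More than $q$ loops take longer than $Z$, and fewer than $q$ take less than $qA$. Thus $\sum_i x_i=q$ and $\sum_ix_i2^i=2^q-1$. The binary expansion is the unique shortest representation of a number as a sum of powers of two. Hence all $x_i=1$.

Fix an RFM schedule. For each copy $j$ of $h$, draw in advance a list of independent successors, to be used at successive visits. Let $p_j(i)$ be the probability that an entry of list $j$ is a copy of $u_i$. If the trip is paid, there are $n_1+\dots+n_m=q$ such that the first $n_j$ entries of the respective lists together name every $u_i$ exactly once.

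For fixed $n_1,\dots,n_m$, the probability of this event is $\prod_jn_j!$ times the coefficient of $\prod_jX_j^{n_j}$ in
$$\prod_{i=0}^{q-1}\sum_{j=1}^mp_j(i)X_j .$$
At $X_j=n_j$, the $q$ factors sum to at most $q$, so their product is at most $1$. The coefficient is therefore at most $\prod_jn_j^{-n_j}$, with $0^0=1$. Since $n!/n^n\le\mathrm e^{1-n}(1+n)$, the probability is at most $\mathrm e^{-q}(\mathrm e(1+q/m))^m$.

There are at most $\binom{q+m}{m}\le(\mathrm e(1+q/m))^m$ choices of the $n_j$. By (1),
$$\mathrm{Val}_m\le2\,\mathrm e^{-q}\big(\mathrm e(1+q/m)\big)^{2m}.$$
For $m=o(\log k)$, this is $\mathrm e^{-q+o(q)}=k^{-\gamma+o(1)}$. ∎

**Lower bound in Theorem 4.** Take two nodes $s,h$, with $\mathit{time}(s,h)=\lceil k/2\rceil$ and $\mathit{time}(h,h)=\mathit{time}(h,s)=1$. Let $t=k$. A paid trip reaches $s$ exactly $j=\lfloor k/2\rfloor$ moves after entering $h$.

Merge the copies of $s$ into one state. By Proposition 1.1 of [Norris et al., 2014], stated in Section 1.1, we get $p\le(m+1)/j$. Now (1) with $\theta=k/2$ gives $\mathrm{Val}_m\le2(m+1)/j\le12m/k$. A deterministic schedule with $m<j$ cannot be paid, because it never leaves $h$ once it repeats a copy of $h$ during a stay. ∎

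### A.2 Rigid Trips

Until Section A.6, we fix $s,t,\ell$ as in Proposition 1.

We first remove the choice of waits. If the given trip uses a move $e\in D$, delete the part between the starts of the first and last traversals of $e$. Cancel all waits, and restore the duration $t$ by waiting on the one remaining traversal of $e$. Let $G$ be the graph of moves of the resulting trip, with these fixed durations.

Among the trips of $s$ in $G$ of duration $t$, choose one whose vector $x$ of move counts is lexicographically least. Delete the moves and nodes that it does not use. Let $\nu_v$ be the number of its departures from $v$, so $\nu_s=1$.

Let $U\ni s$ be a set of nodes, called *hubs*. A *segment* is a non-empty walk from a hub to a hub with no hub in its interior. Every trip splits uniquely into segments. Among the trips with move counts $x$, choose one whose vector $z$ of segment counts is lexicographically least. The *network* $H_U$ has vertex set $U$ and one arc $a$, of *multiplicity* $z_a$, for each segment used.

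The *time* of a vector $y$ on the arcs is the sum of their durations weighted by $y$. For a spanning tree $T$ of $H_U$, let $z^T$ be $z$ decreased by one on the arcs of $T$.

**Lemma 1.** *For every $U$ and $T$, an integer vector $y$ with $0\le y\le z^T$ is determined by its boundary and its time.*

*Proof.* If $U=\{s\}$, the network is a single loop and the claim is clear. Otherwise, suppose that $y$ and $y'$ have the same boundary and time. The vectors $z^\pm=z\pm(y-y')$ are non-negative integer circulations of time $t$, and they are positive on $T$.

The node $s$ has exactly two incident arcs, both of multiplicity one, and at least one lies in $T$. The circulation $y-y'$ vanishes on that arc and hence on the other. By Euler's theorem, $z^+$ and $z^-$ are therefore segment counts of trips of duration $t$.

The move counts of these two trips average to $x$. Both equal $x$, since otherwise one would be lexicographically smaller. The same argument for $z$ gives $z^+=z^-$, so $y=y'$. ∎

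**Lemma 2.** *A directed graph of cycle rank $c$ has at least $(9/8)^c$ vectors in $\{0,1\}^{\mathrm{arcs}}$ with a common boundary.*

*Proof.* Reversing the arcs with $y_a=1$ turns vectors with a common boundary into orientations with common outdegrees. The two ends of a loop are regarded as distinct. We may treat components separately and delete vertices of degree at most one. So assume that the graph is connected and all degrees are at least two. Let $o$ vertices have odd degree, and put $j_v=\lceil\deg(v)/2\rceil$.

A *pairing* chooses $\lfloor\deg(v)/2\rfloor$ disjoint pairs of arc ends at every $v$. An orientation *fits* the pairing if each pair consists of an incoming and an outgoing end. A pairing splits the arcs into $o/2$ open trails and some closed trails. It is thus fitted by at least $2^{o/2}$ orientations, and by at least two if $o=0$.

In a fitting orientation, indegree and outdegree differ by at most one at each vertex. Such an orientation fits a fraction
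$$\prod_v\frac{j_v!}{(2j_v-1)!!}\le\prod_v(2/3)^{j_v-1}$$
of all pairings. These orientations have at most $2^{o-1}$ outdegree vectors if $o>0$, and one if $o=0$. By double counting, some outdegree vector is shared by at least $2\cdot2^{-o/2}\prod_v(3/2)^{j_v-1}$ orientations.

Since $c-1=\sum_v(\deg(v)-2)/2$, we have $\sum_v(j_v-1)=c-1+o/2$ and $o/2\le c-1$. The last bound therefore equals
$$2(3/2)^{c-1}(3/4)^{o/2}\ge2(9/8)^{c-1}\ge(9/8)^c.\qquad∎$$

**Lemma 3.** *For every $U$, $T$ and integer $b\ge1$, the arcs of $H_U$ with $z^T_a\ge2^b-1$ form a graph of cycle rank at most $6\ell/b$.*

*Proof.* Let $c$ be the cycle rank, and take the family given by Lemma 2. The vectors $\sum_{i<b}2^iy_i$, with each $y_i$ in the family, are distinct. They are bounded by $z^T$ and have a common boundary. By Lemma 1 they have distinct times in $\{0,\dots,t\}$. Thus $(9/8)^{cb}\le2^\ell$, and the claim follows from $(9/8)^6>2$. ∎

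### A.3 Choosing the Hubs

The *load* of a node $v\notin U$ is its number of occurrences in the arcs of $H_U$, each distinct segment being counted once. The load is at most $\nu_v$.

Call a node *branching* if its degree in $G$ is at least three. Let $B$ be the set of branching nodes with $\nu_v\ge3$. Let $H_0$ be the network whose hubs are $s$ and all branching nodes. Every other node has one incoming and one outgoing move, so it lies inside exactly one arc of $H_0$.

**Lemma 4.** *We have $|B|\le24\ell$ and $\sum_{v\in B}\deg(v)\le120\ell$. For $U=\{s\}\cup B$, all loads are at most two.*

*Proof.* Let $H_0$ have $n_0$ vertices besides $s$. Choose a spanning tree $T$ containing a maximal forest of the arcs with $z_a\ge2$. We apply Lemma 3 with $b=1$. At most $n_0+6\ell$ arcs have $z^T_a\ge1$. These include all arcs with $z_a\ge2$, so at most $6\ell$ of the latter lie outside $T$. Counting the arcs of $T$ and these two sets of arcs gives
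$$\sum_a\min\{z_a,2\}\le n_0+(n_0+6\ell)+6\ell .$$

Let $w(v)$ be the sum of $\min\{z_a,2\}$ over the arc ends at $v$. Then $\sum_{v\ne s}(w(v)-4)\le24\ell$.

A branching node has $\nu_v\ge2$, so its incoming and outgoing sides each contribute at least two to $w(v)$. If $v\in B$, one side has at least two arcs of total multiplicity at least three, and it contributes at least three. Thus every term $w(v)-4$ is non-negative, and it is at least one for $v\in B$. This gives $|B|\le24\ell$ and $\sum_{v\in B}\deg(v)\le\sum_{v\in B}w(v)\le120\ell$.

Finally, a node outside $B$ with $\nu_v\ge3$ lies inside an arc of $H_0$ of multiplicity at least three. Both ends of this arc are in $B$, so the node has load one. ∎

**Lemma 5.** *For every integer $b\ge2$, there is a hub set $U$ with $|U|-1\le150\ell/b$ for which all loads are at most $8^b$.*

*Proof.* Call an arc of $H_0$ *heavy* if its multiplicity is at least $2^b$, and *light* otherwise. The heavy arcs form a graph $K$ on $B$, of cycle rank at most $6\ell/b$ by Lemma 3. Put into $U$ the node $s$ and the following nodes of $B$:

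- all nodes of degree greater than $b$ in $G$, at most $120\ell/b$ in total;
- one end of each arc outside a maximal forest of $K$, at most $6\ell/b$ in total;
- at most $24\ell/b$ nodes that cut the remaining forest into trees with at most $b$ vertices each.

For the last step, root the trees and repeatedly cut at a lowest vertex whose remaining subtree has more than $b$ vertices.

First consider $v\in B\setminus U$, and let $Q$ be its tree in $K-U$. At most $b^2$ arcs of $H_0$ are incident with $Q$. View segments as sequences of arcs of $H_0$. Each occurrence of $v$ lies in a maximal, possibly empty, run of arcs of $Q$. This run is a simple path, so it contains $v$ once. Within its segment, it is preceded by an arc $a$ and followed by an arc $a'$.

If $a$ and $a'$ are both heavy, their other ends are hubs. The whole segment is then determined by $(a,a')$, which gives at most $b^4$ occurrences. Otherwise, the run adjoins a traversal of a light arc incident with $Q$. There are at most $b^22^b$ such traversals, and each adjoins at most two runs. Hence the load of $v$ is at most $b^4+2b^22^b\le8^b$.

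A node inside a heavy arc has load one if both ends of the arc are hubs. Otherwise, its load is at most that of an end in $B\setminus U$. Every remaining node has $\nu_v\le2^b$. ∎

### A.4 The Probability of an Exact Return

We use two classical counting theorems.

- **BEST theorem** [van Aardenne-Ehrenfest and de Bruijn, 1951]. A connected Eulerian digraph with outdegrees $\nu_v$ has $\tau\prod_v(\nu_v-1)!$ Euler tours starting with a given arc. Here $\tau$ counts the spanning arborescences directed towards a fixed vertex. Its use for transition counts of Markov chains is standard; compare [Whittle, 1955].
- **Forests and outdegrees** [Stanley, 1980; Kleitman and Winston, 1981]. The number of distinct outdegree vectors of the orientations of a multigraph equals the number of its acyclic edge sets.

**Lemma 6.** *Let $\eta>0$ and $|U|-1\le\eta\ell$. Between consecutive visits to $s$, the empirical chain of $z$ on $H_U$ uses every arc $a$ exactly $z_a$ times with probability*
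$$p\ge(t+1)^{-\gamma-2\eta\log(40(1+1/\eta))}.$$

*Proof.* Let $n=|U|-1$, and let $H_U$ have $E$ arcs. If $n=0$, then $p=1$, so assume $n\ge1$. Let $T$ be a spanning tree maximizing $\prod_{a\in T}z_a$, and put $\Pi=\prod_{a\notin T}(z_a+1)$.

*Step 1: bounding $\Pi$ and $E$.* There are $\Pi\prod_{a\in T}z_a$ integer vectors $y$ with $0\le y\le z^T$. Replace each arc $a$ by $z^T_a$ parallel edges, and let $y$ reverse $y_a$ of them. The boundaries of the vectors $y$ then correspond to the outdegree vectors of this multigraph. Their number is $\sum_F\prod_{a\in F}z^T_a$, summed over the forests $F$ of $H_U$.

Each forest has at most $n$ arcs and contributes at most $\prod_{a\in T}z_a$. Lemma 1 now gives
$$\Pi\le(t+1)\sum_{i\le n}\binom Ei\le(t+1)(\mathrm eE/n)^n. \tag{2}$$
We also have $\Pi\ge2^{E-n}$ and $\sum_{i\le n}\binom Ei\le2^n(3/2)^E$. Hence $(4/3)^E\le2^{\ell+2n}$, and so $E\le5(n+\ell)$.

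*Step 2: counting arborescences.* Replace each arc by $z_a$ parallel copies. By the matrix-tree theorem, $\tau=\det\Delta$, where $\Delta$ is the Laplacian with the row and column of $s$ removed.

Since $z$ is a circulation, $\Delta+\Delta^{\mathsf T}$ is the reduced Laplacian of the underlying undirected multigraph. Thus $M=(\Delta+\Delta^{\mathsf T})/2$ is positive definite, and $\det M\ge2^{-n}\prod_{a\in T}z_a$. The matrix $W=M^{-1/2}(\Delta-M)M^{-1/2}$ is skew-symmetric, so $\det(I+W)\ge1$. Therefore
$$\tau=\det M\cdot\det(I+W)\ge2^{-n}\prod_{a\in T}z_a. \tag{3}$$

*Step 3: bounding $p$.* Put $\varphi(j)=j^j\mathrm e^{-j}/j!$. Stirling's bounds give $1/(\mathrm e\sqrt j)\le\varphi(j)\le1/\sqrt j$. Also,
$$(j+1)^\gamma=\mathrm e\left(\tfrac{j+1}2\right)^\gamma\ge\mathrm e\sqrt j,$$
so $\varphi(j)\ge(j+1)^{-\gamma}$.

Each arc sequence with counts $z$ corresponds to $\prod_az_a!$ Euler tours. By the BEST theorem and $\sum_v\nu_v=\sum_az_a$,
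$$p=\tau\prod_{v\in U}\frac{(\nu_v-1)!}{\nu_v^{\nu_v}}\prod_a\frac{z_a^{z_a}}{z_a!}
=\tau\prod_{v\in U}\frac1{\nu_v\varphi(\nu_v)}\prod_a\varphi(z_a)
\ge\tau\prod_{v\in U\setminus\{s\}}\nu_v^{-1/2}\prod_a\varphi(z_a).$$

Let $A$ consist of $T$ and one outgoing arc of largest multiplicity at each hub $v\ne s$. Then $|A|\le2n$. The number $\nu_v$ is at most that multiplicity times the number of arcs leaving $v$. By the AM–GM inequality,
$$\prod_{v\in U\setminus\{s\}}\nu_v\le(E/n)^n\prod_{a\in A}z_a .$$

Use $\varphi(z_a)z_a^{-1/2}\ge1/(\mathrm ez_a)$ on $A$, and $\varphi(z_a)\ge(z_a+1)^{-\gamma}$ elsewhere. By (3), the factors $z_a$ with $a\in T$ cancel. On $A\setminus T$, use $1/z_a\ge(z_a+1)^{-\gamma}$. With (2), we obtain
$$p\ge(2\mathrm e^2)^{-n}(E/n)^{-n/2}\,\Pi^{-\gamma}\ge(t+1)^{-\gamma}(8E/n)^{-2n},$$
because $2\mathrm e^{2+\gamma}<64$ and $\gamma+\frac12<2$. Finally, $(8E/n)^{2n}\le(40(1+\ell/n))^{2n}$. The right-hand side increases with $n$, and $n\le\eta\ell$. ∎

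### A.5 Proof of Proposition 1

**(a) and (c).** Give each hub one copy, and give every other node one copy for each of its occurrences in the arcs of $H_U$. At a hub $v$, the agent chooses an outgoing arc $a$ with probability $z_a/\nu_v$ and follows it deterministically. The mean return time is $t$, and the memory needed at a non-hub equals its load.

For (a), apply Lemmas 4 and 6 with $\eta=24$, noting that $\gamma+48\log(125/3)<260$. For (c), apply Lemmas 5 and 6 with $\eta=150/b$.

**(b).** Use the empirical chain of $x$ on $G$, whose mean return time is $t$. Compare it with the schedule of (a) along any trip with segment counts $z$. At a hub, the first move $e$ of a segment $a$ has $x_e\ge z_a$. At any other node, either the move is forced or $\nu_v=2$, so the move has probability at least $1/2$. The trip has at most $t$ moves, so its probability decreases by a factor of at most $2^t$.

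**(d).** Take $U=\{s\}\cup B$. A simple directed cycle of $H_U$ visits each node of $G$ at most twice, by Lemma 4. Decompose $z$ into such cycles. Start with the one through $s$, and repeatedly add a cycle containing both a covered hub and a new hub. This gives at most $24\ell+1$ cycles whose union is connected and covers $U$. Let $W_0$ be an Euler tour of their union, counted with multiplicities.

The remaining time $t'<t$ is a non-negative integer combination of durations of simple cycles avoiding $s$. Choose the lexicographically least such combination, with non-zero coefficients $\lambda_i$ on cycles $C_i$. Distinct integer vectors between $0$ and $\lambda$ have distinct times, since otherwise we could both add and subtract their difference. Hence $\prod_i(\lambda_i+1)\le t'+1\le t$, and there are at most $\ell$ cycles $C_i$.

Put $J=\lfloor m/32\rfloor$. Choose integers $1\le g_i\le\lambda_i+1$ with $\sum_i(g_i-1)=\min\{J,\sum_i\lambda_i\}$. Write $\lambda_i=4g_i\alpha_i+\beta_i$ with $\alpha_i\ge0$ and $1\le\beta_i\le4g_i$.

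For each $i$, insert $\beta_i$ traversals of $C_i$ into $W_0$, at a visit to a hub of $C_i$. At the end of these traversals, the agent moves on with probability $1/(\alpha_i+1)$. Otherwise, it performs a block of $4g_i$ further traversals and faces the same decision again. Every position of the extended tour and of the blocks gets its own copy. The number of copies of a node is at most
$$2(24\ell+1)+16\sum_ig_i\le66\ell+16J\le m .$$

The number of blocks of $C_i$ has mean $\alpha_i$, so the mean return time is $t$. This number equals $\alpha_i$ with probability $\alpha_i^{\alpha_i}/(\alpha_i+1)^{\alpha_i+1}$. That probability is $1$ if $\alpha_i=0$, and at least $1/(4\alpha_i)$ otherwise. In both cases it is at least $g_i/(\lambda_i+1)$.

The product of these bounds is $1$ if $J\ge\sum_i\lambda_i$. Otherwise, it is at least $(1+J)/t\ge m/(32t)$. ∎

### A.6 Upper Bounds

**Windowed specifications.** Let $\rho$ be the maximum of $P_s(t)/t$ over all nodes $s$ and all durations $t\le k$ of trips of $s$. In the long run, each paying node earns at most $\rho$ per time unit. Also, each visit other than a first visit earns at most $\rho k$, and there is at most one visit per time unit. Thus $\mathrm{Val}\le\min\{r,k\}\rho$.

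Apply Proposition 1 to a pair $(s,t)$ attaining $\rho$, and let $p$ be the probability it gives. The resulting schedule has value at least $P_s(t)p/t=\rho p$. Hence
$$\mathrm{Val}\le\frac{\min\{r,k\}}{p}\,\mathrm{Val}_m. \tag{4}$$
Parts (a) and (c), with $b=\lfloor\log_8m\rfloor$ for $m\ge64$, give the upper bound in Theorem 3. Part (d) gives the upper bound in Theorem 4.

**Payoffs after the horizon.** We need one more lemma. We use the fact that an optimal periodic schedule exists [Klaška et al., 2023, Theorem 1].

**Lemma 7.** *Suppose that $P_v(t)=0$ for $t\le k$ and $P_v(t)=d_v\ge0$ for $t>k$, for all $v$. Then $\mathrm{Val}\le62k^3\,\mathrm{Val}_1$.*

*Proof.* Call a trip *long* if its duration exceeds $k$. Call a node *near* if it has a trip of duration in $(k,3k]$, and *far* otherwise.

*Near nodes.* Let $v$ have a trip of duration $t\in(k,3k]$. Fix the waits as in Section A.2, and take the empirical chain of the resulting trip. Its return time $R$ to $v$ has mean $t$.

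Every move of this chain recurs at mean intervals of at most $t$. So the expected time to get from the head of a move to its tail is at most $t$. Following the trip backwards, we see that $v$ is reached from any node in expected time at most $t^2$. Applying the Markov property after the first move that ends later than time $k$, we get
$$1\le\mathbb E[(R-k)^+]\le\mathbb P[R>k]\,(t+t^2).$$
The chain thus has value at least $d_v/(2t^3)\ge d_v/(54k^3)$. Since there is at most one visit per time unit, the near nodes contribute at most $54k^3\,\mathrm{Val}_1$ to any schedule.

*Far nodes.* Take an optimal periodic schedule, and set the wait on each of its moves in $D$ to $k$. Long trips stay long, and the period grows by a factor of at most $k+1$. Let $x$ count the moves in one period, let $\theta$ be the new period, and consider the empirical chain of $x$. Fix a far node $v$ on the schedule, with $y_v$ long trips per period.

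Call a move of the chain *escaping* if it lasts more than $k$, or if the shortest travel time from its head to $v$ in the support of $x$ exceeds $k$. A trip of $v$ with an escaping move is long. Conversely, a long trip has an escaping move among its first $k+1$ moves. Otherwise, we could stop it after the first move ending later than time $k$ and return to $v$ by a shortest walk. This would give a trip of duration in $(k,3k]$.

Put $f(v)=1$. For $u\ne v$, let $f(u)$ be the probability of reaching $v$ from $u$ without an escaping move. For a move $e=(u,u')$, put $f_e=0$ if $e$ is escaping, and $f_e=f(u')$ otherwise.

The sum of $x_e(f(u)-f_e)$ over the moves leaving $u$ is zero for $u\ne v$. For $u=v$, it is the average number $Y$ of trips with an escaping move per $\theta$ time units. Since $x$ is a circulation, $\sum_ex_ef(u)^2\ge\sum_ex_ef_e^2$. Hence
$$Y=\sum_{e=(u,u')}x_ef(u)\big(f(u)-f_e\big)\ge\frac12\sum_{e=(u,u')}x_e\big(f(u)-f_e\big)^2 .$$

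Along each of the $y_v$ long trips, the differences $f(u)-f_e$ up to and including the first escaping move sum to one. There are at most $k+1$ of them. By Cauchy–Schwarz, $Y\ge y_v/(2(k+1))$.

The same chain works for all far nodes. They therefore contribute at most $2(k+1)^2\,\mathrm{Val}_1$ to the optimum. Finally, $54k^3+2(k+1)^2\le62k^3$. ∎

**Theorems 1 and 2.** Split each payoff function into its parts for $t\le k$ and for $t>k$. The mean payoff of an optimal periodic schedule is the sum of its mean payoffs for the two parts. By non-negativity, every RFM schedule earns at least as much for the whole as for either part. Thus (4) and Lemma 7 give
$$\mathrm{Val}\le\big(k/p+62k^3\big)\,\mathrm{Val}_m ,$$
where $p$ is the smallest probability that Proposition 1 guarantees for $t\le k$.

Part (b) gives the upper bound in Theorem 1. Part (a) gives the first claim of Theorem 2. Part (c), with $b$ large enough that $p\ge(k+1)^{-2}$, gives the second. ∎
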